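# A Short Proof That No Discrimination Rule Has a Universal Rate of Convergence

Claude

*Autonomous unpublished manuscript*

*Abstract*—Let $\phi_n\to0$ be a positive sequence, and let $0\le R^*\le\frac12$. Devroye proved in 1982 that for every discrimination rule there is a distribution of $(X,Y)$ on $\mathbb R^d\times\{0,1\}$ with Bayes risk $R^*$ under which the probability of error $R_n$ is at least $\min(R^*+\phi_n,\frac12)$ infinitely often. We give a short proof in which the labels are binary digits of a function of $X$. It uses only Bessel's inequality and bounded convergence, and does not average over a family of distributions. It also gives more: $X$ can have any prescribed nonatomic distribution, and $R_n>R^*+\phi_n$ for *every* $n$ such that $R^*+\phi_n<\frac12$.

*Index Terms*—Bayes risk, discrimination rule, probability of error, Rademacher functions, slow convergence.

## I. Introduction

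The purpose of this note is to show that the absence of universal rates in discrimination follows from one elementary fact: a fixed classifier is nearly uncorrelated with a distant binary digit of its argument.

Consider independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ (the *data*) of a random pair $(X,Y)$ with values in $\mathbb R^d\times\{0,1\}$, the data being independent of $(X,Y)$. A *discrimination rule* consists of one Borel function $g_n$ with values in $\{0,1\}$ for each $n$, and it guesses $Y$ by

$$\hat Y=g_n(X,X_1,Y_1,\dots,X_n,Y_n).$$

Its *probability of error* is $R_n=P(\hat Y\ne Y)$. This is never smaller than the *Bayes risk*

$$R^*=\inf_g P(g(X)\ne Y),$$

where $g$ ranges over the Borel functions from $\mathbb R^d$ to $\{0,1\}$.

There are rules for which $R_n\to R^*$ under every distribution [10]. Devroye [5], extending work of Cover [4], showed that this convergence can be as slow as one likes. We prove his two theorems in the following form. Here $\mu$ is any *nonatomic* probability measure on $\mathbb R^d$, that is, one giving mass zero to each point. In particular, $\mu$ can have any density.

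*Theorem 1:* For every discrimination rule and every $n$,

$$\sup_{\substack{\text{distributions of }(X,Y)\\ \text{with }X\sim\mu,\ R^*=0}}R_n\ \ge\ \frac12 .$$

*Theorem 2:* Fix a positive sequence $\phi_n\to0$ and a number $R^*\in[0,\frac12]$. For every discrimination rule there is a distribution of $(X,Y)$ with $X\sim\mu$ and Bayes risk $R^*$ such that

$$R_n>R^*+\phi_n\qquad\text{for every $n$ with }R^*+\phi_n<\tfrac12 .$$

In particular, $R_n\ge\min(R^*+\phi_n,\frac12)$ for all but finitely many $n$.

The main theorem of [5] asserts the last inequality for infinitely many $n$. A bound for all $n$ was given by Devroye, Györfi, and Lugosi [6, Theorem 7.2] for $R^*=0$ and $\frac1{16}\ge\phi_1\ge\phi_2\ge\cdots$; see [9, Ch. 6] for its version with a prescribed nonatomic $\mu$. Theorem 2 covers every $R^*$, needs no monotonicity, and replaces $\frac1{16}$ by any constant below $\frac12$.

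The earlier proofs known to us have three steps.

1. Cells and their probabilities are fitted to $\phi_n$ so that $X$ is sufficiently likely to fall in a cell containing no data.
2. The cells are labeled at random, and a conditional independence argument bounds the average error.
3. One labeling that is bad for infinitely many $n$ is extracted from the average.

The last step is done by truncation and Fatou's lemma in [5], and by exponential bounds in [6]. The shortest version we know applies the reverse Fatou lemma to the error on a block of cells, as in Bousquet *et al.* [3, Lemma 5.12 and Theorem 5.11]; see also [1], and [7] for a recent use. (The theorem in [3] also treats restricted classes of labelings, which we do not consider.) The proof below needs none of the three steps. It computes one limit, (2), and applies it separately to each set of a partition.

Several ingredients are borrowed. Once $X_1,\dots,X_n$ are fixed, a rule can produce at most $2^n$ classifiers; this is the idea behind the lower bound of Benedek and Itai [2] for learning under a fixed distribution. Pestov [8] applied their bound to square waves of dyadic frequency, and also to blocks of decreasing mass. In those results the bad labeling may change with $n$. Producing the Bayes risk by coin tossing on a set of probability $2R^*$ is taken from [5], and (1) below is the classical weak convergence of the Rademacher functions. What we add is the observation that minimizing over the $2^n$ label vectors gives a bound on each set that does not depend on the labels elsewhere. The sets can therefore be labeled independently of one another.

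## II. Proofs

Let $U:\mathbb R^d\to[0,1]$ be a Borel function such that $U(X)$ is uniform when $X\sim\mu$. If $\mu$ is uniform on $[0,1]$, take $U(x)=x$ there. In general take $U=F\circ T$, where $T:\mathbb R^d\to\mathbb R$ is a one-to-one Borel map and $F$ is the distribution function of $T(X)$, which is continuous because $\mu$ is nonatomic.

Let $b_m(x)$ be the $m$th binary digit of $U(x)$. Under $\mu$ these digits are independent fair bits, so the functions $(-1)^{b_m}$ are orthonormal in $L^2(\mu)$. By Bessel's inequality, their inner products with any fixed bounded Borel function tend to $0$. Hence, for every Borel set $A$ and every Borel $h:\mathbb R^d\to\{0,1\}$,

$$\mu\{x\in A: h(x)\ne b_m(x)\}=\frac{\mu(A)}2-\frac12\int_A(-1)^{h}(-1)^{b_m}\,d\mu\ \longrightarrow\ \frac{\mu(A)}2\qquad(m\to\infty).\tag{1}$$

Now define

$$e_m(n,A)=E\Big(\min_{y\in\{0,1\}^n}\mu\{x\in A:\ g_n(x,X_1,y_1,\dots,X_n,y_n)\ne b_m(x)\}\Big).$$

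This is the error made on $A$ in guessing $b_m$ when the rule is handed the most helpful labels. It involves the distribution of $(X,Y)$ only through $\mu$. For fixed $X_1,\dots,X_n$, each of the $2^n$ terms in the minimum tends to $\mu(A)/2$ by (1), and so does their minimum. By bounded convergence,

$$\lim_{m\to\infty}e_m(n,A)=\frac{\mu(A)}2\qquad\text{for every }n.\tag{2}$$

Suppose that $X\sim\mu$ and that $Y=b_m(X)$ whenever $X\in A$. Conditionally on the data, the probability that $\hat Y\ne Y$ and $X\in A$ is the term $y=(Y_1,\dots,Y_n)$ of the minimum. Thus, however $Y$ is defined outside $A$,

$$P(\hat Y\ne Y,\ X\in A)\ \ge\ e_m(n,A).\tag{3}$$

*Proof of Theorem 1:* Take $Y=b_m(X)$, so that $R^*=0$. Apply (3) and (2) with $A=\mathbb R^d$. ∎

*Proof of Theorem 2:* If $R^*=\frac12$, let $Y$ be a fair bit independent of $X$; then $R_n=\frac12$ for all $n$. Assume that $R^*<\frac12$, and let

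$$S=\{n:\ 2\phi_n<1-2R^*\}.$$

Since $\phi_n\to0$, the set $S$ contains all large $n$, and $\phi_n$ attains its maximum on $S$. We can therefore choose positive numbers $p_1,p_2,\dots$ with sum $1-2R^*$ such that $p_1>2\phi_n$ for all $n\in S$. Cutting the range of $U$ into intervals, partition $\mathbb R^d$ into Borel sets $A_0,A_1,\dots$ with $\mu(A_0)=2R^*$ and $\mu(A_k)=p_k$ for $k\ge1$.

The set $A_k$ will take care of the sample sizes in

$$S_k=\{n:\ p_{k+1}\le2\phi_n<p_k\},\qquad k\ge1 .$$

Every $n\in S$ lies in some $S_k$, because $p_1>2\phi_n>0$ and $p_k\to0$. Every $S_k$ is finite, because $\phi_n\to0$. So by (2) there is, for each $k$, an index $m_k$ such that

$$e_{m_k}(n,A_k)>\phi_n\qquad\text{for all }n\in S_k.\tag{4}$$

Let $X\sim\mu$, let $W$ be a fair bit independent of $X$, and put

$$Y=\begin{cases}W,&X\in A_0,\\ b_{m_k}(X),&X\in A_k,\ k\ge1.\end{cases}$$

On $A_0$ every guess is wrong with probability $\frac12$, and elsewhere $Y$ is a function of $X$. The Bayes risk is thus $\mu(A_0)/2=R^*$. For $n\in S_k$, (3) and (4) give

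$$R_n\ \ge\ P(\hat Y\ne Y,\ X\in A_0)+P(\hat Y\ne Y,\ X\in A_k)\ >\ R^*+\phi_n .\qquad∎$$

*Remark:* It is mentioned in [5] that $X$ can also be taken purely atomic. Our argument gives this too, with a $\mu$ that is no longer prescribed but depends only on $R^*$ and the sequence $\phi_n$. For $R^*<\frac12$, keep $p_k$ and $S_k$ as above. Let $A_0$ be one point of mass $2R^*$. Let $A_k$ consist of $2^{M_k}$ points of mass $p_k2^{-M_k}$, indexed by the binary strings of length $M_k$, and let $b_m(x)$ be the $m$th bit of the index of $x$.

The functions $(-1)^{b_m}$, $m\le M_k$, are orthogonal on $A_k$. By Bessel's inequality and the identity in (1), for every $h$,

$$\sum_{m=1}^{M_k}\Big(\mu\{x\in A_k:h(x)\ne b_m(x)\}-\frac{p_k}2\Big)^2\le\frac{p_k^2}4 .$$

Summing over the $2^n$ vectors $y$ and using Jensen's inequality, we get

$$\sum_{m=1}^{M_k}\Big(e_m(n,A_k)-\frac{p_k}2\Big)^2\le\frac{2^np_k^2}4 .$$

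For each $n\in S_k$, then, at most $2^np_k^2/(p_k-2\phi_n)^2$ indices $m$ have $e_m(n,A_k)\le\phi_n$. If $M_k$ exceeds the sum of these bounds over $n\in S_k$, some $m_k\le M_k$ satisfies (4). The rest of the proof is unchanged.
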